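\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Counting and Sampling the Preimages of Dictionary-based Embeddings\\
in Nearly Single-Exponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dictionary-based embedding replaces a string of $d$ bits by its Hamming
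distances to $m$ anchors. We study how to undo this compression: given an
embedded point, count the strings behind it and draw one at random. Dynamic
programming does this in time $d^{O(m)}$. We give a deterministic algorithm that
approximates the count within a factor $1\pm\eps$ in time
$2^{O(m\log^4 m)}\poly(d,1/\eps)$, and a sampler with the same running time.
Both work for every dictionary, every target and every product prior. More
generally, they count and sample the weighted $0/1$ solutions of any $m$ linear
equations with small integer coefficients. An exponent nearly linear in $m$ was
recently reported for finding one solution, but to our knowledge no exponent
$O(m^{2-c})$ with $c>0$ was known for approximate counting. The proof splits the
solution set into few pieces, on each of which a maximum-entropy distribution and
a sparse Fourier transform determine the count.
\end{abstract}

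\section{INTRODUCTION}

Feature selection, compiler tuning and biological design all call for optimizing
an expensive function of many binary variables. \citet{bodi} approach such
problems by choosing a dictionary of $m$ anchor strings and fitting a Gaussian
process to the vector $\phi(x)$ of Hamming distances from $x\in\{0,1\}^d$ to the
anchors. Their analysis attributes the benefit to compression. Many strings share
an embedding, and the regret bound depends only on the cardinality of the embedded
space $\calS=\phi(\{0,1\}^d)$.

This makes the \emph{fibers} $\phi^{-1}(y)$ basic objects. The surrogate cannot
tell the members of a fiber apart, and the regret bound assumes that the objective
cannot either. For any other objective it matters which member is evaluated. A
uniformly random member gives an unbiased observation of the fiber average, whereas
the member found by local search need not. So we would like to count and sample a
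fiber at a cost that is exponential only in the size of the dictionary, as if the
problem had really become $m$-dimensional.

A fiber is the set of $0/1$ solutions of $m$ linear equations. Until recently, even
deciding whether such a set is empty was conjectured to need an exponent
essentially quadratic in $m$ \citep{rw}. Counting asks for more, because all
substantial parts of the solution set must be found and weighed. The usual
reduction from approximate counting to decision does not help, since it adds up to
$d$ hashing constraints.

We show that an exponent nearly linear in $m$ suffices. Our contributions are:
\begin{enumerate}
\setlength\itemsep{0em}
\item A deterministic approximation scheme for the weighted number of $0/1$
solutions of $Ax=b$. For polynomially bounded coefficients its running time is
$2^{O(m\log^4m)}$ times a polynomial (Theorem~\ref{thm:main}). Nothing else is
assumed about $A$ or $b$.
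\item A sampler for every fiber with pointwise relative error $\eps$. It transfers
regret guarantees to the fiber averages of objectives that are not functions of the
embedding (Corollary~\ref{cor:sample}).
\item A randomized approximation scheme for $|\calS|$, the quantity that enters the
regret bound of \citet{bodi} (Corollary~\ref{cor:card}).
\end{enumerate}

\section{BACKGROUND}

\paragraph{Dictionary embeddings.}
For anchors $a_1,\dots,a_m\in\{0,1\}^d$, the $i$th entry of $\phi(x)$ is the
Hamming distance between $a_i$ and $x$. As \citet{bodi} observe, this map is
affine: $\phi(x)=\phi(0)+Ax$ with $A_{ij}=1-2a_{ij}\in\{\pm1\}$.

\paragraph{Problem definition.}
We are given $A\in\Z^{m\times d}$ with entries of absolute value at most an integer
$\Delta\ge1$, a target $b\in\Z^m$, and positive rational weights
$\lambda_1,\dots,\lambda_d$. With $\lambda^x=\prod_j\lambda_j^{x_j}$, the goal is
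to approximate
\[
Z=\sum_{x\in\{0,1\}^d:\ Ax=b}\lambda^x
\]
in relative error. Unit weights give the size of a fiber. General weights give, up
to normalization, its probability under a product prior. We write $\poly$ for a
polynomial of absolute degree in the input length, and read $\log m$ as $\log 2m$
in running times.

\paragraph{Notation.}
Logarithms are binary, $H$ is the binary entropy function, and $\tn{\alpha}$ is the
distance from $\alpha$ to the nearest integer. Vectors indexed by a subset of $[d]$
are extended by zeros. Absolute values and inequalities of vectors are
coordinatewise. A \emph{signed sum} is a linear combination with coefficients in
$\{0,\pm1\}$.

\paragraph{Flatness.}
Besides linear programming and the solution of linear Diophantine systems
\citep{schrijver}, we use the following standard result.
\begin{quote}
Let $\calH\subseteq\R^n$ be a rational affine subspace that contains an integer
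point. Let $Q\subseteq\calH$ be a polytope of full dimension in $\calH$, given as
the projection of an explicit rational polytope. If $Q$ contains no integer point,
then in time $n^{O(n)}\poly$ one can find $k\in\Z^n$ such that $k^\top z$ is not
constant on $\calH$ and varies by at most $2n^3$ on $Q$.
\end{quote}
To obtain it, approximate $Q$ by an ellipsoid within the factor $(n+1)\sqrt n$
\citep[Theorem~4.6.1]{gls}, and compute a shortest dual vector in the norm of the
inner ellipsoid \citep{kannan}. That vector has length at most $n/2$ by the
transference theorem of \citet{ban}.

\section{RELATED WORK}

\paragraph{Embeddings for combinatorial spaces.}
\citet{bodi} bound $|\calS|$ from above and insert the bound into the regret
theorem of \citet{ucb}. \citet{bounce} examine how the dictionary biases the search.
\citet{kim} use a different, random embedding and must reconstruct a discrete input
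from it. These works do not count or sample fibers.

\paragraph{Integer programs with few equations.}
\citet{ew} optimize over bounded integer solutions in time
$(m\Delta)^{O(m^2)}\poly$. \citet{rw} formulated the hypothesis that the quadratic
exponent is essentially necessary. \citet{cmz} report a recent algorithm of other
authors with running time $2^{O_\eta(m\log^2m)}\Delta^{(1+\eta)m}\poly$. That bound
is better than ours for feasibility, and we claim no novelty for that task. We know
the algorithm only through this report, and its ideas may overlap with our branching
rules. \citet{kpw} encode 3-SAT with $n$ clauses in $O(n/\log n)$ equations. An
exponent $o(m\log m)$ in our theorem would therefore give a subexponential algorithm
for 3-SAT.

\paragraph{Counting and sampling.}
Dynamic programming over partial sums computes $Z$ exactly in time
$(d\Delta)^{O(m)}\poly$; see \citet{dadush} for recent work on exact counting. As a
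sign matrix can have $2^m$ distinct columns, merging equal columns still leaves an
exponent of order $m^2$. The approximation schemes of \citet{dyer} and
\citet{gopalan} for multidimensional knapsack allow large coefficients, but they
treat monotone inequalities and also have $m$ in the exponent of $d$. The Markov
chains of \citet{ds} connect every fiber but come with no general mixing bound of
the kind sought here. \citet{bh} estimate $Z$ by a maximum-entropy Gaussian formula,
under conditions that exclude arithmetic obstructions. Our algorithm can be seen as
a way to dispense with such conditions.

\paragraph{Borrowed techniques.}
Proposition~\ref{prop:fourier} adapts the Fourier sparsity argument of \citet{dks}
for Poisson multinomial distributions. Proposition~\ref{prop:round} uses logistic
random costs, as in \citet{bs}. We also use branching on flat directions
\citep{lenstra}, absorbers \citep{rrs}, maximal dissociated sets \citep{chang},
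barycentric spanners \citep{ak}, and merging by levels \citep{bentley}.

\section{FIBERS OF DICTIONARY EMBEDDINGS}
\label{sec:tools}

A natural attempt is to take the product distribution of maximum entropy with
$\mathbb{E}Ax=b$ and to estimate the probability that $Ax=b$. There are two
difficulties.

\paragraph{Small probabilities.}
Even in benign cases this probability is about $d^{-m/2}$, too small for rejection
sampling. Our first tool computes it to very high additive accuracy. Call
$G\in\Z^{D\times d}$ \emph{$\Delta$-tame} if it comes with a rational lower
unitriangular matrix $\Xi$ such that all entries of $\Xi G$ have absolute value at
most $\Delta$. The matrix $A$ is $\Delta$-tame with $\Xi$ the identity.

\begin{prop}[Additive Approximation]
\label{prop:fourier}
Let $G\in\Z^{D\times d}$ be $\Delta$-tame, and let $X$ have independent Bernoulli
coordinates with rational means. For $y\in\Z^D$ and an integer $\Gamma\ge1$, one can
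compute $\Pr(GX=y)$ within $2^{-\Gamma}$ in deterministic time
$(2D\Delta\Gamma)^{O(D)}\poly$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:fourier}.
\end{proof}

\paragraph{Hidden equations.}
The probability can also be exponentially small in $d$. Take one equation with
$d/2$ coefficients equal to $d$, with $d/2$ coefficients equal to $d-1$, and with
$b=d^2/4$, where $4$ divides $d$. Reducing modulo $d$ shows that no solution uses a
coefficient $d-1$. The maximum-entropy distribution uses about a quarter of them.
It has missed the equation $\sum_jx_j=d/4$, whose row is close to a real multiple of
the given one.

Our algorithm discovers such rows. It relies on the fact that entropy does predict
the count once the equations may be violated slightly.

\begin{prop}[Counting Roundings]
\label{prop:round}
Let $U\in\{0,\pm1\}^{n\times I}$ with $|I|\le d$, let $p\in[0,1]^I$, and let
$\lambda\in\R_{>0}^I$. Then
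\[
\sum_{x\in\{0,1\}^I:\ \|U(x-p)\|_\infty\le n}\lambda^x
\ \ge\ (4d)^{-2n}\,\lambda^p\,2^{\sum_jH(p_j)}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

If small violations can be repaired, then a large entropy forces either a large
count or a hidden equation. Repairs are impossible in directions where the variables
have little freedom. We handle those variables by dynamic programming, and the main
work is to keep the resulting tables small.

\section{THE COUNTING ALGORITHM}
\label{sec:alg}

\paragraph{Parameters.}
Put
\[
M=100m^2\Delta^2,\qquad s=\lceil m\log M\rceil,\qquad
F=M^4,\qquad t=M^6,\qquad K=M^{10}.
\]
Let $L$ be the least positive integer for which $N=2^L$ exceeds
$39m(L+2)\log(MN)$, and put $W_i=(MN)^{13(i+1)}$ for $0\le i\le L$. Then
$7\le s\le8m^2\Delta$, $L<M$, $L=O(\log s)$, $N=O(sL)$, and
\begin{equation}
\label{eq:N}
(MNW_L)^{3m}<2^N .
\end{equation}
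Finally, put $\kappa=2\lceil\log 8d\rceil$ and
\begin{align*}
n_0&=(s+2m+6NL+1)(3N)^{6NL}(81W_L)^{2m},\\
\chi&=\lceil\log (n_0(N+2))\rceil+(L+1)N=O(NL^2),\\
\Gamma&=\bigl\lceil 3\kappa KNW_L+4s\log 4d+2(\chi+L+7+\log(1/\eps))\bigr\rceil .
\end{align*}
One run of the algorithm receives an integer $C$ with the promise
\begin{equation}
\label{eq:promise}
Z\le 2^{C+\chi+4}/\eps,
\end{equation}
and computes $Z$ within $2^{C+\chi}$. An outer loop lowers $C$ until this is a small
relative error.

\paragraph{States.}
A run explores a tree of states. A state consists of:
\begin{itemize}
\setlength\itemsep{0em}
\item an integer system $Gx=\beta$ with $D$ rows and columns $g_j$, whose first $m$
equations are $Ax=b$;
\item a partition of $[d]$ into an \emph{active} set $J$ and \emph{retired} sets
$E_0,\dots,E_L$;
\item for each \emph{level} $i$, a table $Y_i\subseteq\{0,1\}^{E_i}$ whose entries
$y$ have positive weights $\nu_i(y)$ and distinct images $Gy$;
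\item for each level, a list of subsets of $[d]$ that await retirement.
\end{itemize}
A \emph{solution} of the state is an $x\in\{0,1\}^d$ with $Gx=\beta$ and
$x_{E_i}\in Y_i$ for all $i$. Its weight is $\lambda^{x_J}\prod_i\nu_i(x_{E_i})$. The
\emph{mass} of the state is the total weight of its solutions. At the root, $G=A$,
$J=[d]$, the lists are empty, and each table holds the empty assignment with weight
one. Thus the root has mass $Z$.

\paragraph{Entropy relaxation.}
Fix rational concave piecewise linear functions $h_j$ on $[0,1]$, each with all its
slopes in an interval of length $\kappa$, such that
\[
0\le h_j(x)-H(x)-x\log\lambda_j\le1/d .
\]
To construct them, start from $H(x)=\min_\sigma[\log(1+2^\sigma)-\sigma x]$. Restrict
$\sigma$ to multiples of $1/(4d)$ in $[-\kappa/2,\kappa/2]$, and round the intercepts
and $\log\lambda_j$ up by at most $1/(4d)$. Let $\eta_i$ be the upper concave envelope
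of $\lceil\log\nu_i\rceil$ on $\conv Y_i$. Define
\begin{gather*}
\Pi=[0,1]^J\times\prod_i\conv Y_i,\qquad
\Phi(x)=\sum_{j\in J}h_j(x_j)+\sum_i\eta_i(x_{E_i}),\\
P=\{p\in\Pi: Gp=\beta,\ \Phi(p)\ge C\}.
\end{gather*}
If $P\neq\emptyset$, let $p^0$ maximize $\Phi$ on $P$, and call
$\gamma=\Phi(p^0)-C$ the \emph{gap}. Linear programming duality gives a vector $\pi$
such that
\[
\Psi(x)=C+\gamma-\Phi(x)+\pi^\top(Gx-\beta)
\]
is nonnegative on $\Pi$. Since $\Psi$ is separable and vanishes at $p^0$, it is a sum
of nonnegative convex terms, one for each active coordinate and one for each table.
Each table term vanishes at some entry of its table. Write $\Psi_j$ for the term of
$j\in J$. Call $j$ \emph{cheap} if $\Psi_j\le\gamma/K$ on $[0,1]$, and
\emph{expensive} otherwise.

\paragraph{Thin sets and retirement.}
A pair $(p,\delta)$ with $\delta\in\R^J$ is \emph{admissible} if
\[
Gp=\beta,\qquad p\pm\delta\in\Pi,\qquad \Phi(p+\delta)+\Phi(p-\delta)\ge2C .
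\]
The last condition is equivalent to $\Psi(p+\delta)+\Psi(p-\delta)\le2\gamma$. The
admissible pairs form a polytope that is invariant under changing the sign of any one
coordinate of $\delta$. Let $\calW$ be its projection to $\delta$. The support
function of $G\calW$ at $\xi$ is therefore
$\max_{\delta\in\calW}\sum_j|\delta_j|\,|\xi^\top g_j|$.

A set $E\subseteq J$ is \emph{$\rho$-thin} if $\|\delta_E\|_1\le\rho$ for all
$\delta\in\calW$. When we find such a set, we record with it the radius $3\rho$ and a
center $r$, obtained by rounding $p^0_E$ to a nearest $0/1$ vector.

To \emph{retire} the set to level $i$, possibly in a later state, take its part $E'$
that is still active. List the assignments $x$ of $E'$ within Hamming distance $3\rho$
of $r_{E'}$, with weights $\lambda^x$. Move $E'$ to $E_i$, and replace $Y_i$ by its
Cartesian product with this list. Whenever we form such a product, we multiply the
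weights, keep one entry for each image under $G$, and give it the total weight of
that image.

\paragraph{Processing a state.}
If $P$ is empty, return $0$. If $\gamma\le\Gamma$, evaluate the state by
Proposition~\ref{prop:fourier}, as detailed in Appendix~\ref{app:main}. Otherwise
carry out the first applicable step below, recurse on the resulting states, and add
their values.

\medskip\noindent\textbf{Step 1 (rigid column).}
Suppose $Kg_j\notin G\calW$ for some $j\in J$. Separation gives $\xi$ with
$\xi^\top g_j=1$ and $\sum_l|\delta_l|\,|\xi^\top g_l|\le K$ on $\calW$. The set
$\{l\in J:|\xi^\top g_l|\ge1/s\}$ is $sK$-thin. Retire it to level $0$.

\medskip\noindent\textbf{Step 2 (pin).}
Suppose that for some level $i$ and $y,y'\in Y_i$, the vector $v=G(y-y')$ satisfies
$Kv\notin G\calW$ or $v\notin G\Z^J$. Find a rational $\xi$ with
\begin{equation}
\label{eq:pin}
\tn{\xi^\top v}\ge\tfrac13,\qquad
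\sum_{j\in J}|\delta_j|\,\tn{\xi^\top g_j}\le K\quad\text{for all }\delta\in\calW .
\end{equation}
In the first case, scale a separating vector so that $\xi^\top v=1/2$. In the second,
the integer Farkas lemma gives a $\xi$ that is integral on all active columns but not
on $v$, and a suitable integer multiple of it works. The set
\[
E_\xi=\{j\in J:\tn{\xi^\top g_j}>1/(3NW_i)\}
\]
is $3KNW_i$-thin. Append it to the list of level $i$. Cut $\R/\Z$ into $3N$ equal
half-open arcs. For each arc, create a child in which $Y_i$ keeps only the entries
whose image has its inner product with $\xi$ in that arc.

If the list now holds $2^i$ sets, we call it \emph{completed} and \emph{flush} it in
every child. This means retiring its sets to level $i+1$, merging the retired sets
and tables of levels $0,\dots,i$ into level $i+1$, and emptying the lists of levels
$0,\dots,i+1$.

\medskip\noindent\textbf{Step 3 (missing switch).}
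Greedily choose active columns $v_1,\dots,v_n$, none a signed sum of the earlier
ones, until every active column is a signed sum of them. With $V=[v_1\cdots v_n]$,
write $g_j=VU_j$ for $j\in J$, where $U_j\in\{0,\pm1\}^n$ and the chosen columns
receive the unit vectors. Let $U$ be the matrix with columns $U_j$.

A \emph{switch} for $v_l$ is a vector $\sigma\in\{0,\pm1\}^J$ with $G\sigma=v_l$,
supported on at most $s$ cheap coordinates. Setting these coordinates to the positive
part of $\sigma$ turns the switch on, and setting them to the negative part turns it
off. Greedily collect $2t$ switches for each $v_l$, with all supports disjoint, and
let $R$ be the union of the supports. If the search gets stuck, retire $R$ together
with all expensive coordinates to level $0$. This set is $sK$-thin by
Proposition~\ref{prop:discard}.

\medskip\noindent\textbf{Step 4 (lift).}
Now all switches have been found. Put $I=J\setminus R$. Define $x^\circ$ outside $I$
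by turning on $t$ switches for each $v_l$ and choosing in each table an entry at which
its term of $\Psi$ vanishes. Let
\begin{align*}
\calH&=\{z\in\R^n:Vz=\beta-Gx^\circ\},\\
Q&=\calH\cap\Bigl\{Ux+e:\ x\in[0,1]^I,\ \sum_{j\in I}\Psi_j(x_j)\le\gamma/4,\
\|e\|_\infty\le t/2\Bigr\}.
\end{align*}
If $\calH$ contains no integer point, return $0$. Otherwise
Proposition~\ref{prop:lift} turns a flat direction of $Q$ into a row $a\in\Z^d$. For
each integer $\alpha$ between the minimum and the maximum of $a^\top p$ on $P$, create
a child with the additional equation $a^\top x=\alpha$.

\section{THEORETICAL ANALYSIS}
\label{sec:theory}

Call a state \emph{regular} if it has the following properties.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(R1)] $G$ is $\Delta$-tame and $D\le3m$.
\item[(R2)] Every $y\in\Z^J$ with $\|y\|_1\le M$ and $Ay=0$ satisfies $Gy=0$.
\item[(R3)] Each $Y_i$ has Hamming diameter at most $W_i$ and fewer than $2^N$
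entries.
\end{enumerate}
Put $\tau=2^{C+(L+1)N}$. We first bound the weight that the algorithm throws away.

\begin{prop}[Discarded Weight]
\label{prop:discard}
In a regular state the following hold.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] The solutions that violate a given linear inequality valid on $P$ have
total weight at most $\tau$. If $P$ is empty, the mass is at most $\tau$.
\item[(b)] If $E$ is $\rho$-thin with center $r$ and $0<\kappa\rho\le\gamma$, then
$\|p_E-r\|_1\le3\rho$ for all $p\in P$.
\item[(c)] In Step 3 we have $n<s$ and $|R|\le2M^8$, and the set retired there is
$sK$-thin.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:discard}.
\end{proof}

The next result shows that a large gap which survives Steps 1--3 is explained by a
hidden equation.

\begin{prop}[Hidden Equation]
\label{prop:lift}
Assume \eqref{eq:promise}, and suppose a regular state reaches Step 4. If $\calH$
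contains no integer point, the mass is zero. Otherwise one can compute $a\in\Z^d$ and
a rational $\xi\in[0,1)^D$ such that:
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] $|a_j-\xi^\top g_j|$ is at most $M^{-2}$ for $j\in J$ and less than $1$ for
all $j$;
\item[(b)] $a_J$ is not in the row space of the active columns of $G$;
\item[(c)] $a^\top p$ varies by at most $80W_L$ on $P$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lift}.
\end{proof}

It remains to bound the tree. If each set $E_\xi$ were retired at once, the table
diameter could grow by a polynomial factor at every pin, and the exponent would be
quadratic in $m$. Waiting for $2^i$ pins at level $i$ lets this growth compound only
$O(\log s)$ times.

\begin{prop}[Size of the Tree]
\label{prop:tree}
Assume \eqref{eq:promise}. Every state is regular, and the list of level $L$ is never
completed. A path from the root contains fewer than $2m$ lifts, fewer than $s$
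retirements in Steps 1 and 3, and at most $6NL$ pins. The tree has at most $n_0$
states.
\end{prop}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

Together these give our main result.

\begin{thm}
\label{thm:main}
There is a deterministic algorithm that, given $A$, $b$, $\lambda$ and a rational
$\eps\in(0,1)$, returns $\widehat Z$ with $|\widehat Z-Z|\le\eps Z$ in time
\[
2^{O(s\log^3s)}\,\bigl(\log(4d/\eps)\bigr)^{O(m)}\poly,
\qquad\text{where } s=\Theta(m\log(2m\Delta)).
\]
If $\Delta\le m^{O(1)}$, and in particular for every dictionary embedding, this is at
most $2^{O(m\log^4m)}\,\eps^{-1}\poly$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The algorithm returns zero exactly when the fiber is empty. For dictionaries it runs
in polynomial time up to $m=O(\log d/(\log\log d)^4)$, whereas $d^{O(m)}$ is
polynomial only for constant $m$.

\begin{cor}[Random Decoding]
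\label{cor:sample}
For any dictionary and any $y\in\calS$, one can draw a string from $\phi^{-1}(y)$ in
expected time $2^{O(m\log^4m)}\eps^{-1}\poly$, such that the probability of each $x$
in the fiber is within a factor $e^{\pm\eps}$ of
$\lambda^x/\sum_{x'\in\phi^{-1}(y)}\lambda^{x'}$.
\end{cor}

\begin{cor}[Embedded Cardinality]
\label{cor:card}
For any dictionary, one can estimate $|\calS|$ within a factor $1\pm\eps$, with
probability at least $3/4$, in time $2^{O(m\log^4m)}\poly(d,1/\eps)$.
\end{cor}
\begin{proof}[Proof of both corollaries]
See Appendix~\ref{app:cor}.
\end{proof}

Corollary~\ref{cor:card} uses only a membership test for $\calS$, so any faster
feasibility algorithm improves it. Corollary~\ref{cor:sample} uses the counts.

To apply random decoding to Bayesian optimization, let $f$ be any objective and let
$\bar f(y)$ be its average on $\phi^{-1}(y)$. Evaluating $f$ at a uniform member of the
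fiber returns $\bar f(y)$ plus conditionally centered noise, bounded by
$\max_x|f(x)-\bar f(\phi(x))|$. Suppose a policy on $\calS$ has a regret guarantee for
$\bar f$ under such noise, as GP-UCB does when $\bar f$ has bounded kernel norm
\citep{ucb}. Run it for $T$ rounds with our sampler and unit weights. The transcript is
within $T\eps$ in total variation of the one produced by exact uniform sampling. The
guarantee therefore persists, with its failure probability increased by at most
$T\eps$.

\section{DISCUSSION}

The fibers of a dictionary embedding can be counted and sampled at a cost whose
exponent is nearly linear in the size of the dictionary and independent of the
dimension. No genericity is needed, so this covers wavelet dictionaries, random
dictionaries and learned ones alike.

The result has limitations. The constants are far too large for practice, and we
report no experiments. We treat binary variables and equations. One-hot categorical
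variables are not covered, because retiring some values of a variable would couple a
table to the active set. Random decoding controls regret relative to the best fiber
average, which can be worse than the best string, and it does not maximize the
acquisition function. Finally, we do not know whether the exponent $m\log^4m$ can be
reduced to $m\log m$.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Additive Approximation by a Sparse Fourier Sum}
\label{app:fourier}

\begin{proof}[Proof of Proposition~\ref{prop:fourier}]
The notation of this proof is local. Put $c_j=\Xi g_j$, $S=\sum_jX_jc_j$ and
$y'=\Xi y$. These vectors lie in the lattice $\Lambda=\Xi\Z^D$. Since $\Xi$ is
unitriangular, the cube $\Omega=[-\frac12,\frac12)^D$ is a fundamental domain both for
$\Lambda$ and for its dual $\Lambda^*$. Let
\[
w_j=\operatorname{Var}X_j,\qquad
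\Sigma=\mathrm{Id}+\sum_jw_jc_jc_j^\top,\qquad R=100D^2\Delta\Gamma,
\]
and write $\|v\|_\Sigma^2=v^\top\Sigma v$.

\emph{Reduction to a finite group.}
Each coordinate of $\Sigma^{-1/2}(S-\mathbb{E}S)$ is a sum of independent centered
terms bounded by $\sqrt D\Delta$, with total variance at most one. Bernstein's
inequality and a union bound give
\[
\Pr\bigl(\|S-\mathbb{E}S\|_{\Sigma^{-1}}>R/8\bigr)\le2De^{-12D\Gamma}\le2^{-\Gamma-2}.
\]
If $\|y'-\mathbb{E}S\|_{\Sigma^{-1}}>R/8$, we output zero. Otherwise compute a matrix
$B$ whose columns lie in $\Lambda$, within Euclidean distance $\sqrt D$ of the columns
of $R\Sigma^{1/2}$. The singular values of $\Sigma^{-1/2}B$ lie in $[R/2,2R]$. Hence
nonzero vectors of $B\Z^D$ have $\Sigma^{-1}$-norm at least $R/2$, and $\Pr(S=y')$ is
within $2^{-\Gamma-2}$ of
\begin{equation}
\label{eq:dft}
\Pr(S-y'\in B\Z^D)=\frac1{|\det B|}\sum_{\xi\in\Omega\cap B^{-\top}\Z^D}
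\mathbb{E}\,e^{2\pi \mathrm{i}\,\xi^\top(S-y')}.
\end{equation}
This is an average of $|\det B|$ terms, each a product of $d$ explicit factors and a
phase.

\emph{Few terms matter.}
Let $\psi(\xi)=(\sum_jw_j\tn{\xi^\top c_j}^2)^{1/2}$. This function is even and
subadditive, and $\psi(\xi)\le\|\xi\|_\Sigma$. The term of $\xi$ has squared modulus
\[
\prod_j\bigl(1-4w_j\sin^2(\pi\xi^\top c_j)\bigr)\le e^{-16\psi(\xi)^2}.
\]
Omitting any collection of terms with $\psi>\Gamma$ therefore changes \eqref{eq:dft} by
at most $2^{-\Gamma-2}$.

Cut the closure $\overline\Omega$ into $(2D\Delta)^D$ cells of side $1/(2D\Delta)$. If
$\xi$ and $\xi'$ lie in one cell, then $|(\xi-\xi')^\top c_j|\le1/2$ for all $j$, so
\begin{equation}
\label{eq:cell}
\|\xi-\xi'\|_\Sigma\le1+\psi(\xi-\xi')\le1+\psi(\xi)+\psi(\xi').
\end{equation}

\emph{Finding them.}
Use the coordinates $k=B^\top\xi$, in which
$\|k\|_2/(2R)\le\|\xi\|_\Sigma\le2\|k\|_2/R$. Enclose $B^\top\overline\Omega$ in a cube
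with integer vertices and side a power of two, and subdivide it dyadically down to side
one. There are polynomially many stages. For a cube of side $\ell$, find by linear
programming a test point in its intersection with $B^\top\overline\Omega$. Discard the
cube if there is no such point, or if $\psi>\Gamma+\ell$ there. The cube has
$\Sigma$-diameter at most $\ell$, so no point of $\Omega$ with $\psi\le\Gamma$ is lost.

By \eqref{eq:cell}, surviving test points from one cell lie within Euclidean distance
$2R(1+2\Gamma+2\ell)\le10R\Gamma\ell$ of each other in the coordinates $k$. So at most
$(2D\Delta)^D(20R\Gamma+2)^D$ cubes survive each stage. All required frequencies are
vertices of surviving unit cubes. Summing \eqref{eq:dft} over the vertices with
$\xi\in\Omega$, to accuracy $2^{-\Gamma-2}$, proves the claim.
\end{proof}

\section{Counting Roundings}
\label{app:round}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
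We use the inequality
\begin{equation}
\label{eq:gibbs}
1+e^\alpha\ge2^{H(u)}e^{u\alpha}\qquad(\alpha\in\R,\ u\in[0,1]).
\end{equation}
It settles the case $n=0$, so let $n\ge1$. Draw independent standard logistic variables
$\ell_j$, and maximize $\sum_j(\ln\lambda_j+\ell_j)q_j$ over
$\{q\in[0,1]^I:Uq=Up\}$. This program has an optimal basis. That is, there are a set
$B\subseteq I$ indexing a basis of the column space of $U$, a feasible $q$ that is
$0/1$ outside $B$, and a vector $\theta$ with the following properties. With
$\alpha_j=\ln\lambda_j-\theta^\top U_j$, the number $\alpha_j+\ell_j$ is zero for
$j\in B$. For $j\notin B$, it is nonnegative if $q_j=1$ and nonpositive if $q_j=0$.

Fix a pair $(B,q)$ and condition on $(\ell_j)_{j\in B}$. This determines every
$\alpha_j$. The sign conditions then hold with probability
\[
\prod_{j\notin B}\frac{e^{q_j\alpha_j}}{1+e^{\alpha_j}} .
\]
By \eqref{eq:gibbs} and $Uq=Up$, the same product over all of $I$ is at most
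$2^{-\sum_jH(p_j)}\lambda^{q-p}$. If $|\ell_j|\le\ln4d$ for $j\in B$, each factor with
$j\in B$ is at least $1/(8d)$. Moreover, with probability at least $1/2$ we have
$|\ell_j|\le\ln4d$ for all $j\in I$. A union bound now gives
\[
\tfrac12\le(8d)^n\,2^{-\sum_jH(p_j)}\lambda^{-p}\sum_{(B,q)}\lambda^q .
\]
Round the coordinates of $q$ in $B$ to obtain a $0/1$ vector $x$ with
$\lambda^x\ge\lambda^q$. Then $\|U(x-p)\|_\infty\le n$. The pair $(B,x)$ determines $q$,
so each $x$ arises at most $d^n$ times. Since $2(8d^2)^n\le(4d)^{2n}$, the claim
follows.
\end{proof}

\section{Discarded Weight}
\label{app:discard}

We begin with three elementary counting facts.
\begin{enumerate}
\item[(F1)] Any $s$ columns of $A$ satisfy a nontrivial relation with coefficients in
$\{0,\pm1\}$. Indeed, they have $2^s\ge M^m>(2s\Delta+1)^m$ subsets, so two subsets have
the same sum.
\item[(F2)] Any $2m$ columns of $A$ satisfy a nontrivial integer relation of
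$\ell_1$-norm at most $M$. Indeed, put $u=4m\Delta$. The $(u+1)^{2m}$ combinations with
coefficients in $\{0,\dots,u\}$ take at most $(u^2+1)^m$ values, and $2mu\le M$.
\item[(F3)] If $G$ is $\Delta$-tame and $W\ge1$, the vectors $y\in\Z^d$ with
$\|y\|_1\le W$ have at most $(MW)^D$ images $Gy$. Indeed, each coordinate of $Gy$ lies
in an interval of length $2\Delta W$ determined by the earlier coordinates.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:discard}]
(a) Consider a nonempty set of solutions with total weight $\omega$. Draw $X$ from it
with probability proportional to weight, and put $p=\mathbb{E}X$. Then $\log\omega$ is
the entropy of $X$ plus the expected logarithm of its weight. Subadditivity of entropy,
Jensen's inequality and (R3) give
\[
\log\omega\le\Phi(p)+\sum_i\log|Y_i|\le\Phi(p)+(L+1)N .
\]
If all these solutions violate one linear inequality valid on $P$, so does $p$. In that
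case, and also when $P$ is empty, $p\notin P$. Since $p\in\Pi$ and $Gp=\beta$, we get
$\Phi(p)<C$.

(b) For $p\in P$, the pair $\bigl(\frac12(p+p^0),\frac12(p-p^0)_J\bigr)$ is admissible,
by concavity of the table terms. So $\|p_E-p^0_E\|_1\le2\rho$. Suppose
$\|p^0_E-r\|_1>\rho$. Scale $p_E^0-r$ by a factor at most one to obtain $\delta$ with
$\rho<\|\delta\|_1\le2\rho$. Then $p^0\pm\delta\in\Pi$, and the bound on the slopes gives
\[
\Phi(p^0+\delta)+\Phi(p^0-\delta)\ge2(C+\gamma)-\kappa\|\delta\|_1\ge2C .
\]
Thus $\delta\in\calW$, contradicting thinness. The triangle inequality finishes the proof.

(c) If $s$ columns were chosen, then (F1) and (R2) would express one of them as a signed
sum of earlier ones. So $n<s$, and $|R|\le2ts^2\le2M^8$.

If $j$ is expensive, some slope of $\Psi_j$ exceeds $\gamma/K$ in absolute value. Since
$\gamma>\Gamma\ge2\kappa K$, all its slopes have the same sign and absolute value at least
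$\gamma/(2K)$. As $\Psi_j\ge0$, an admissible pair therefore satisfies
\[
\Psi_j(p_j+\delta_j)+\Psi_j(p_j-\delta_j)\ge\gamma|\delta_j|/K .
\]
Summing shows that the expensive coordinates form a $2K$-thin set. Every $|\delta_j|$ is
at most $1/2$, so adding $R$ gives the bound $2K+M^8\le sK$.
\end{proof}

\section{Finding a Hidden Equation}
\label{app:lift}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
Step 2 does not apply, so the images of any two entries of a table differ by an element
of $G\Z^J=V\Z^n$. A solution $x$ would give
$\beta-Gx^\circ=G(x-x^\circ)\in V\Z^n$. This proves the first assertion. From now on,
assume that $\calH$ contains an integer point.

\emph{Part 1: $Q$ contains no integer point.}
Suppose $z=Ux+e\in Q$ is integral, with $x$ and $e$ as in the definition of $Q$. Let
$x'\in\{0,1\}^I$ satisfy $\|U(x'-x)\|_\infty\le n$. Then $e'=z-Ux'$ is integral, and
$\|e'\|_\infty\le t/2+n\le t$. Turn on exactly $t+e'_l$ switches for each $v_l$, and use
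the table entries of $x^\circ$. The image of the resulting $0/1$ vector is
$VUx'+Ve'+Gx^\circ=\beta$. So every such $x'$ extends to a solution.

Put $\lambda'_j=\lambda_j2^{-\pi^\top g_j}$ and $\nu_i'(y)=\nu_i(y)2^{-\pi^\top Gy}$. The
weight of a solution is $2^{\pi^\top\beta}$ times its weight under $\lambda'$ and $\nu'$.
Apply Proposition~\ref{prop:round} to $x$ with the weights $\lambda'$. Compare the
logarithm of the resulting bound, term by term, with the separable maximum
\begin{equation}
\label{eq:lagrange}
\max_{p\in\Pi}\bigl[\Phi(p)-\pi^\top(Gp-\beta)\bigr]=C+\gamma .
\end{equation}
The coordinates in $I$ lose at most $\gamma/4$. Those in $R$ are cheap and lose at most
$|R|\gamma/K\le\gamma/4$, however they are set. The tables lose nothing. The rounding in
the definitions of $h_j$ and $\eta_i$ costs at most $L+2$ in total. Hence the mass is at
least
\[
2^{C+\gamma/2-L-2}(4d)^{-2s}>2^{C+\chi+4}/\eps,
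\]
because $\gamma>\Gamma$. No operation increases mass, so the mass is at most $Z$. This
contradicts \eqref{eq:promise}.

\emph{Part 2: a box of corrections.}
Let $\mathcal V$ consist of $0$, the active columns, and the vectors $G(y-y')$ with
$y,y'$ in one table. Let $\calB=\conv(\mathcal V\cup-\mathcal V)$. Since Steps 1 and 2 do
not apply, $K\mathcal V\subseteq G\calW$.

Choose a basis $b_1,\dots,b_u\in\mathcal V$ of the span of $\mathcal V$ in which all
members of $\mathcal V$ have coefficients in $[-2,2]$. Such a basis is found by exchanging
a vector whenever a coefficient is larger, since each exchange doubles the volume. Choose
admissible pairs $(p^l,\delta^l)$ with $G\delta^l=Kb_l$, and put
\[
\bar p=\frac1u\sum_{l=1}^up^l,\qquad w=\frac1u\sum_{l=1}^u|\delta^l| .
\]
If $u=0$, take $\bar p=p^0$ and $w=0$. By convexity and sign symmetry, $(\bar p,\delta)$
is admissible whenever $|\delta|\le w$. In particular, $\Psi(\bar p+\delta)\le2\gamma$
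for these $\delta$.

The image under $G$ of this box contains $\frac K{2D}\calB$. Let
$\calZ=\{G\delta:\delta\in\R^I,\ |\delta|\le w\}$. Since $w\le1/2$, we have
$\frac K{2D}\calB\subseteq\calZ+\frac{|R|}2\calB$. Comparing support functions gives
\begin{equation}
\label{eq:absorb}
\calZ\supseteq\tfrac K{4D}\calB\supseteq32(|R|+L+1)\calB .
\end{equation}
Here we used $D\le3m$, $|R|+L+1\le3M^8$ and $M^2\ge1152m$.

\emph{Part 3: mapping $P$ into $Q$.}
For $p\in P$, put $q=q(p)=\frac78p^0+\frac1{16}\bar p+\frac1{16}p$. If $|\delta|\le w/16$,
then
\[
q+\delta=\tfrac78p^0+\tfrac1{16}(\bar p+16\delta)+\tfrac1{16}p\in\Pi,
\qquad\Psi(q+\delta)\le\tfrac3{16}\gamma .
\]
The vector $G(q_{[d]\setminus I}-x^\circ)$ lies in $(|R|+L+1)\calB$. By
\eqref{eq:absorb}, it equals $G\delta(p)$ for some $\delta(p)\in\R^I$ with
$|\delta(p)|\le w/32$. Put $x(p)=q_I+\delta(p)$, so that $G(x(p)+x^\circ)=Gq=\beta$. It
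follows that
\begin{equation}
\label{eq:inside}
Ux(p)+\mathcal O\subseteq Q,\qquad
\mathcal O=\{U\delta+e:\ \delta\in\R^I,\ |\delta|\le w/32,\ \|e\|_\infty\le t/2\}
\cap\ker V .
\end{equation}
In particular, $Q$ has full dimension in $\calH$.

\emph{Part 4: the new row.}
By Part 1 and flatness, we can compute $k\in\Z^n$ such that $k^\top z$ is not constant on
$\calH$ and varies by at most $2n^3\le F$ on $Q$. The set $\mathcal O$ is symmetric, so
\eqref{eq:inside} gives $\max_{z\in\mathcal O}k^\top z\le F/2$. The dual linear program
provides $\xi$ with
\begin{equation}
\label{eq:dual}
\frac1{32}\sum_{j\in I}w_j\,\bigl|(k-V^\top\xi)^\top U_j\bigr|
+\frac t2\,\|k-V^\top\xi\|_1\le\frac F2 .
\end{equation}
Define $a_j=k^\top U_j$ for $j\in J$, and $a_j=\lfloor\xi^\top g_j\rfloor$ otherwise. Let
$\zeta=a-G^\top\xi$.

For $j\in J$ we have $\zeta_j=(k-V^\top\xi)^\top U_j$, so $|\zeta_j|\le F/t=M^{-2}$. This
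gives (a).

There is a $z\in\ker V$ with $k^\top z\ne0$. Placing its entries on the coordinates of
$v_1,\dots,v_n$ gives a vector in $\R^J$ that is annihilated by $G$ but not by $a$. This
gives (b).

For (c), note that $a^\top x(p)=k^\top Ux(p)$ varies by at most $F$ as $p$ ranges over $P$.
The vectors $q(p)$ and $x(p)+x^\circ$ have the same image under $G$. So \eqref{eq:dual} and
(R3) give
\[
\bigl|a^\top(q(p)-x(p)-x^\circ)\bigr|
=\bigl|\zeta^\top(q(p)-x(p)-x^\circ)\bigr|
\le\frac F2+|R|+\sum_iW_i\le2W_L .
\]
Thus $a^\top q(p)$ varies by at most $F+4W_L\le5W_L$, and $a^\top p$ by at most $80W_L$.

Finally, replace $a$ by $a-G^\top\lfloor\xi\rfloor$ and $\xi$ by $\xi-\lfloor\xi\rfloor$.
This preserves (a)--(c).
\end{proof}

\section{Size of the Search Tree}
\label{app:tree}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
The root is regular. We argue by induction along a path. Assume that all states so far are
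regular, and include the next step in the counts below.

\emph{Tameness and short relations.}
At a lift, extend $\Xi$ by the row $(-\xi^\top,1)$. Proposition~\ref{prop:lift}(a) shows
that the new matrix is $\Delta$-tame. If $y$ is as in (R2), then
$a^\top y=(a-G^\top\xi)^\top y$ is an integer of absolute value at most $1/M$, hence zero.
The other steps leave $G$ unchanged and can only shrink $J$. So tameness and (R2) persist.

\emph{Lifts.}
Suppose there are $2m$ lifts. Let $J_l$ be the active set at the $l$th lift, let $G_l$ be
the matrix just after it, and put $J_{2m+1}=\emptyset$. Choose
$S_l\subseteq J_l\setminus J_{l+1}$ so that its columns in $G_l$ form a basis of the span
of the columns in $J_l$, modulo the span of those in $J_{l+1}$. Then
\[
\sum_l|S_l|=\rk(G_1|_{J_1})+\sum_{l\ge2}\bigl[\rk(G_l|_{J_l})-\rk(G_{l-1}|_{J_l})\bigr]\ge2m
\]
by Proposition~\ref{prop:lift}(b). By (F2), there is an integer vector $y\neq0$ supported on
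$\bigcup_lS_l$ with $Ay=0$ and $\|y\|_1\le M$. Let $l$ be least such that $S_l$ meets its
support. Then $y$ is supported on $J_l$, so (R2) gives $G_ly=0$. This contradicts the choice
of $S_l$. Hence there are fewer than $2m$ lifts, and (R1) persists.

\emph{Steps 1 and 3.}
Each retirement in these steps has a witness: an active column of $G$ that is not a signed
sum of at most $s$ of the columns that remain active. In Step 1 the witness is $g_j$, and in
Step 3 it is the column for which no switch was found. The witness itself is necessarily
retired, so witnesses have distinct indices.

If there were $s$ witnesses, (F1) would give a relation among their columns in $A$. Consider
the earliest witness in this relation. At its step all indices in the relation are active,
so the relation holds in $G$ by (R2). The other indices remain active after that step, which
is a contradiction.

\emph{Completed lists.}
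We claim that for each level $i$, fewer than $N$ pins belong to completed lists of that level.
Suppose otherwise, and take the first $N$ in chronological order. For the $l$th, put
$\theta_l=G^\top\xi$ and $u_l=y-y'$, using the objects of Step 2 at that time. Then
$\|u_l\|_1\le W_i$, and $\tn{\theta_l^\top u_l}\ge1/3$ by \eqref{eq:pin}. Moreover,
\begin{equation}
\label{eq:tri}
\tn{\theta_l^\top u_{l'}}\le\frac1{3N}\qquad\text{for }l<l'.
\end{equation}
There are two cases to check.
\begin{itemize}
\setlength\itemsep{0em}
\item If both pins belong to one list, then $Y_i$ has only lost entries in between. After pin
$l$, the values of $\theta_l$ on $Y_i$ lie in a single arc.
\item If pin $l'$ belongs to a later list, then $u_{l'}$ is supported on coordinates that were
active just after the earlier list was flushed, because that flush emptied $E_0,\dots,E_i$.
These coordinates lie outside the set $E_\xi$ of pin $l$. Each therefore contributes at most
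$1/(3NW_i)$.
\end{itemize}

By (F3) and \eqref{eq:N}, two of the $2^N$ subset sums of $u_1,\dots,u_N$ have the same image
under the current matrix $G$. So $G\sum_l\sigma_lu_l=0$ for some nonzero
$\sigma\in\{0,\pm1\}^N$. Every $\theta_l$ lies in the row space of this $G$. Apply $\theta_l$
for the least $l$ with $\sigma_l\neq0$. By \eqref{eq:tri} we obtain $1/3\le(N-1)/(3N)$, which
is false. This proves the claim.

It follows that level $i$ is flushed fewer than $N/2^i$ times. Since $2^L=N$, the list of level
$L$ is never completed.

\emph{Tables.}
Retiring a $\rho$-thin set adds at most $6\rho$ to the diameter of a table. So $Y_0$ has diameter
at most $6s^2K\le W_0$. A flush of level $i$ adds at most
\[
\sum_{l\le i}W_l+2^i\cdot18KNW_i\le20KN^2W_i
\]
to the diameter of $Y_{i+1}$. There are fewer than $N$ such flushes, and
$20KN^3W_i\le W_{i+1}$. The entries of a table have distinct images, so (F3) and \eqref{eq:N}
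give $|Y_i|<2^N$. Thus (R3) persists, and the induction is complete.

\emph{Number of states.}
A flush of level $i$ empties lists that hold fewer than $2^{i+2}$ sets in total. At the end of
the path, the lists hold fewer than $2N$ sets. So a path has at most $4NL+2N\le6NL$ pins. A pin
has $3N$ children, a lift has at most $81W_L$, and the other steps have one. The bound $n_0$
follows.
\end{proof}

\section{Proof of the Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze one run under the promise \eqref{eq:promise}.

\emph{Evaluating a state with $\gamma\le\Gamma$.}
Put $\lambda_j'=\lambda_j2^{-\pi^\top g_j}$, and let $X\in\{0,1\}^J$ have independent coordinates
with means $\lambda'_j/(1+\lambda'_j)$. The mass equals
\[
\sum_{y\in\prod_iY_i}c(y)\Pr(GX=\beta-Gy),\qquad
c(y)=2^{\pi^\top(\beta-Gy)}\prod_i\nu_i(y_{E_i})\prod_{j\in J}(1+\lambda'_j).
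\]
Since $\log(1+\lambda_j')=\max_{x\in[0,1]}[H(x)+x\log\lambda_j']$, the identity
\eqref{eq:lagrange} gives $c(y)\le2^{C+\Gamma}$.

Approximate the means by rationals within $2^{-\Gamma-3}/d$. Proposition~\ref{prop:fourier} then
yields each probability within $2^{-\Gamma-2}$. Compute $2^{-C-\Gamma}c(y)\in[0,1]$ within
$2^{-\Gamma-2}$ as well. By working with logarithms, we can do this in time polynomial in $\Gamma$
and the bit lengths, even if $\pi$ is large. Each term is now known within $2^C$. There are at
most $2^{(L+1)N}$ terms, so the error is at most $\tau$.

\emph{Total error.}
Combining table entries with equal images preserves mass, and the branches of a pin partition the
solutions. By Proposition~\ref{prop:discard}(a), a lift discards weight at most $2\tau$, and a
state with empty $P$ discards at most $\tau$.

Every thin set that we use has $\kappa\rho\le\Gamma<\gamma$. The condition
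$\|x_E-r\|_1\le3\rho$ is a linear inequality on the cube. By
Proposition~\ref{prop:discard}(a,b), its violators have weight at most $\tau$ in the state where
the set is found. Later operations only delete solutions, or move weight between solutions that
agree on the remaining active coordinates. Hence retiring the still active part of the set, in
any descendant, also discards weight at most $\tau$.

At most $N$ sets are retired on the way from a state to a child. Charge these losses to the child.
The total error of the run is then at most $n_0(N+2)\tau\le2^{C+\chi}$.

\emph{Cost of a run.}
A retirement is computed by dynamic programming over coordinates, indexed by the distance from
the center and by the image of the difference. Products of tables are formed two at a time.
Signed sums and switches are found by the same kind of dynamic program. By (F3), all this takes
time $2^{O(N)}\poly$. The linear programs have size $2^{O(N)}\poly$, and a flat direction costs a
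further factor $s^{O(s)}$.

Bit lengths do not accumulate. Since $\xi\in[0,1)^D$, a lift appends to the column $g_j$ an entry
of absolute value at most $\|g_j\|_1+1$. So all entries of $G$ are at most $2^{2m}(m\Delta+1)$ in
absolute value, and the added right-hand sides are at most $d$ times that. Every table weight is
a sum of distinct monomials $\lambda^x$. The linear programs of a state depend only on these data,
the table entries and the input.

The evaluations cost
\[
2^{O(LN)}(2m\Delta\Gamma)^{O(m)}\poly=2^{O(LN)}\bigl(\log(4d/\eps)\bigr)^{O(m)}\poly
\]
each. There are $n_0=2^{O(NL^2)}$ states at most, and $NL^2=O(s\log^3s)$. So a run takes the stated
time.

\emph{Outer loop.}
Start with $C=\lceil\log\prod_j(1+\lambda_j)\rceil$, for which \eqref{eq:promise} holds. Write
$\eta=2^{C+\chi}$, and let $\widehat Z$ be the result of the run.

If $\widehat Z\ge2\eta/\eps$, then $Z\ge\eta/\eps$, and we return $\widehat Z$. Otherwise
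$Z<3\eta/\eps$. If this bound is at most $\prod_j\min(1,\lambda_j)$, then $Z=0$, and we return
zero. If not, we repeat with $C-1$, for which \eqref{eq:promise} again holds. The number of runs
is at most $\poly+\chi+\log(1/\eps)$.

The last assertion of the theorem follows from $(\ln x)^k\le k!\,x$, applied with $x=4d/\eps$ and
$k=O(m)$.
\end{proof}

\section{Random Decoding and Embedded Cardinality}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
We use self-reducibility \citep{jvv}. Fixing a coordinate deletes a column of $A$ and changes $b$,
so Theorem~\ref{thm:main} still applies. Process the coordinates in order. Estimate the total
weight of each of the two continuations within relative error $\eps'=\eps/(4d)$, and choose
between them in proportion to the estimates. An infeasible continuation has estimate zero and is
never chosen. Every other conditional probability is correct up to a factor
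$(1+\eps')/(1-\eps')\le e^{\eps/d}$. Multiplying over the $d$ coordinates proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:card}]
Let $\mathcal K=\phi(0)+A[0,1]^d+[-1,1]^m$. Every point of $A[0,1]^d$ has a preimage with at most
$m$ fractional coordinates. Rounding them shows that every point of $\mathcal K$ is within
$\ell_\infty$-distance $m+1$ of $\calS$. Hence
\[
\operatorname{vol}\mathcal K\le(2m+2)^m|\calS| .
\]
From an ellipsoidal approximation of $\mathcal K$ \citep{gls}, compute a rational parallelepiped
$\mathcal K'\supseteq\mathcal K$ of volume at most $(2m)^{O(m)}\operatorname{vol}\mathcal K$. Draw
a uniform point of $\mathcal K'$, round it to the nearest integer vector, and test membership in
$\calS$ by Theorem~\ref{thm:main}.

The unit cubes centered at points of $\calS$ lie in $\mathcal K'$. The success probability is
therefore $|\calS|/\operatorname{vol}\mathcal K'\ge(2m)^{-O(m)}$. Drawing the point to polynomially
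many bits changes this probability by a factor within $1\pm\eps/4$. By Chebyshev's inequality,
$(2m)^{O(m)}\eps^{-2}$ trials suffice.
\end{proof}

\end{document}
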